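# On the hitting time of optimal trajectories for pendulum and wave systems with control in a Hilbert ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\int_0^\infty\|x\|^2dt$ for the system $\ddot x=Kx+u$, $\|u\|\le1$, in a Hilbert space. The operator $K$ is self-adjoint and bounded above. The initial data have finite energy, and they are assumed small if there are unstable modes. We determine, up to absolute constants, the time at which the optimal trajectory reaches the singular equilibrium. It is finite if and only if the square roots of the initial energies of the dyadic frequency bands have a finite sum. For the wave equation this is the Besov condition $B^1_{2,1}\times B^0_{2,1}$. For data with power-like spectral tails, up to the critical regularity, we find the exact order at which the remaining cost vanishes. It takes every value from Fuller's exponent $5$ upwards, and equals $7$ for a plucked string. We also characterize the data whose junction with the equilibrium is described by the planar Fuller problem, and we construct self-similar optimal solutions for which this description fails.

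*Key words:* singular extremal, Fuller problem, finite-time stabilization, inverted pendulum, wave equation, Besov space.

*Mathematics Subject Classification:* 49K27, 49N10, 49K20, 93D40.

## 1 Introduction

Suppose that a bounded force is used to minimize the mean square deviation of a mechanical system from equilibrium. The equilibrium is then a singular mode. In Fuller's problem [1] it is reached in finite time, after infinitely many switchings. When the force ranges over a disc, there are also optimal logarithmic spirals [2, 3].

Manita and Ronzhina [4, 5] studied the linearized inverted spherical pendulum $\ddot x=Kx+u$, $x\in\mathbb R^2$. They showed that chattering solutions and spirals persist for $K\ne0$. Spirals were later obtained for wider classes of finite-dimensional systems [6, 7, 8]. This theory, like the theory for polyhedral control sets [9], rests on two facts:

- Optimal trajectories that start near the origin hit it, at a time comparable to $\max\{\|x^0\|^{1/2},\|\dot x^0\|\}$.
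- Near the hitting time, the term $Kx$ is a small perturbation of the *model problem* with $K=0$.

Strings, beams and continua of coupled pendulums lead to the same problem with an unbounded operator $K$. One-parameter families of solutions for a class of such distributed problems appear in [10]. Chattering of Galerkin approximations of hyperbolic problems was proved in [11]. For a class of problems in $l_2$, a synthesis with two-dimensional chattering fibres was built in [12]. In turnpike theory, finite-time arrival for distributed systems has been obtained from nonsmooth tracking terms [13], and polynomial estimates are known for a class of oscillating systems [14]. To our knowledge, it was not known for which initial data the two facts above remain true when $K$ is unbounded.

The present paper answers both questions for self-adjoint $K$ that are bounded above, with control in the unit ball of the Hilbert space. If $K\le0$, the results cover all data of finite energy. Otherwise they cover a neighbourhood of the equilibrium, as in [5].

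Every such state *can* be brought to rest in finite time. Nevertheless, when $K$ is unbounded, the optimal trajectory from a generic state never comes to rest. The time needed to stop the system is governed by the $l^2$ sum of the amplitudes of the frequency bands. The time taken by the optimal trajectory is governed by their $l^1$ sum (Theorem 1). The model problem describes the junction only if the data have, roughly, one more derivative than finite energy requires (Theorem 3). Between these two thresholds lies a continuum of junction laws (Theorem 2). At the upper threshold there are self-similar solutions whose exponents have those of the logarithmic spirals as a limiting case (Theorem 4).

The time scales in our proof are those of cheap control for linear regulators [15]. A similar gap between $l^1$ and $l^2$ sums occurs for the length of gradient curves of quadratic functions [16]. No result of these papers is used below.

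## 2 Problem Formulation

Consider a continuum of identical inverted spherical pendulums on moving supports, indexed by $z\in(0,1)$, with elastic coupling between neighbouring deviations. In suitable units the linearized model for the deviation $x(t,z)\in\mathbb R^2$ is

$$
x_{tt}=x_{zz}+\kappa^2x+u,\qquad \int_0^1|u(t,z)|^2dz\le1. \tag{1}
$$

With Neumann boundary conditions, the motions independent of $z$ are those of the single pendulum in [5]. With $\kappa=0$ and Dirichlet conditions, (1) is a string under a distributed force.

We treat these models together with beams and with the wave equation in any dimension. Let $H$ be a real separable Hilbert space. Let $K$ be a self-adjoint operator in $H$ with $K\le\kappa^2$, where $\kappa\ge0$. Put

$$
\Omega=|K|^{1/2},\qquad P_m=\mathbf 1_{[0,m]}(\Omega),\qquad Q_m=I-P_m .
$$

For $m\ge\kappa$ we have $K=-\Omega^2$ on $Q_mH$. States belong to the energy space $D(\Omega)\times H$, and trajectories are mild solutions. We measure states by

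$$
\rho(x,y)=\|x\|^{1/2}+\|\Omega x\|+\|y\| .
$$

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for a two-sided estimate. In Theorem 1 and Sections 3.1–3.4 all constants are absolute: they do not depend on $H$, $K$ or the data. Elsewhere they may depend on the problem.

## 3 Optimal control problem. Main results

*Problem 1 (P1).*

$$
\int_0^\infty\|x(t)\|^2dt\to\inf,\qquad \dot x=y,\quad \dot y=Kx+u,\quad \|u(t)\|\le1,
$$

$$
x(0)=x^0\in D(\Omega),\qquad y(0)=y^0\in H .
$$

Throughout the paper $\rho=\rho(x^0,y^0)>0$, and we assume

$$
\kappa\rho\le c_0, \tag{2}
$$

where $c_0\in(0,1)$ is a sufficiently small absolute constant. **For $K\le0$ this is no restriction.** For the optimal trajectory put

$$
V(t)=\int_t^\infty\|x\|^2,\qquad T=\inf\{t:V(t)=0\}\in(0,\infty].
$$

We call $T$ the *hitting time*. The spectral tail of the data and the amplitudes of the dyadic bands are

$$
E(\omega)=\big(\|\Omega Q_\omega x^0\|^2+\|Q_\omega y^0\|^2\big)^{1/2},\qquad
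a_k=\big(E(\omega_k)^2-E(2\omega_k)^2\big)^{1/2},\qquad \omega_k=2^k/\rho .
$$

**Theorem 1.** *Under condition (2), P1 has a unique solution, and*

$$
T\asymp\rho+\sum_{k\ge0}a_k \tag{3}
$$

*with absolute constants. In particular, $T<\infty$ if and only if $\sum a_k<\infty$.*

*Whether or not the series converges, the minimal time needed to bring the system to rest is $\asymp\rho$, and $V(t)\lesssim\rho^5e^{-ct^2/\rho^2}$ with an absolute $c>0$.*

We note three consequences.

1. For $K=\Delta$ in $L^2(\mathbb R^d)$, we have $T<\infty$ exactly when $(x^0,y^0)\in B^1_{2,1}\times B^0_{2,1}$.
2. If $K$ is unbounded, then among the data satisfying (2), those with $T<\infty$ form a meagre set. Indeed, convergence of the series does not depend on the choice of the dyadic grid. For a fixed grid, the sets $\{\sum a_k\le N\}$ are closed and have empty interior.
3. If $\dim H=n$, then $T\lesssim\sqrt n\,\rho$. This order is attained for $K=-\operatorname{diag}(4,4^2,\dots,4^n)$, $x^0=0$, $y^0=n^{-1/2}(1,\dots,1)$.

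**Theorem 2.** *Assume (2), and let $0<s\le1$.*

*(a) $E(\omega)=O(\omega^{-s})$ as $\omega\to\infty$ if and only if $T<\infty$ and $V(t)\gtrsim(T-t)^{3+2/s}$ on $[0,T)$.*

*(b) If $E(\omega)\asymp\omega^{-s}$ for large $\omega$, then $V(t)\asymp(T-t)^{3+2/s}$ on $[0,T)$.*

The bound $V\lesssim(T-t)^5$ holds whenever $T<\infty$. So Fuller's law $V\asymp(T-t)^5$, which chattering solutions and spirals obey, holds exactly when $E(\omega)=O(1/\omega)$.

For a string plucked at a point $z_0\in(0,1)$, the Fourier coefficients of $x^0$ are proportional to $n^{-2}\sin\pi nz_0$, and $y^0=0$. Hence $E(\omega)\asymp\omega^{-1/2}$ and $V(t)\asymp(T-t)^7$.

*Problem 2 (P2)*, the model problem, is P1 with $K=0$. For $t<T$ let $(\bar x,\bar u)$ be the solution of P2 that starts at time $t$ from $(x(t),y(t))$. Orthogonal projection does not increase the cost, so $\bar x$ lies in the span of $x(t)$ and $y(t)$. It therefore solves the planar problem of [2, 3]. We say that *P2 describes the junction* if $T<\infty$ and

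$$
\int_t^\infty\|x-\bar x\|^2=o(V(t)),\qquad \int_t^T\|u-\bar u\|=o(T-t)\qquad\text{as }t\to T-0. \tag{4}
$$

**Theorem 3.** *Under condition (2), P2 describes the junction if and only if $E(\omega)=o(1/\omega)$ as $\omega\to\infty$.*

**Theorem 4.** *Let $K=\Delta$ in $L^2(\mathbb R^d)$. For all $q>126$ and $T>0$ there is an optimal solution of the form*

$$
x(t,z)=(T-t)^{2-d/2}X\Big(\frac z{T-t}\Big),\qquad u(t,z)=(T-t)^{-d/2}U\Big(\frac z{T-t}\Big),\qquad t<T,
$$

*whose adjoint function $\psi$, defined in Lemma 2, has norm $(T-t)^4/q$. It satisfies $V(t)=\mathrm{const}\cdot(T-t)^5$, but P2 does not describe its junction.*

The idea of the proofs is as follows. By the maximum principle, each spectral mode solves a scalar linear-quadratic problem. The weight of the control in this problem, $r(t)=\|\psi(t)\|$, is common to all modes. A constant weight $\varepsilon^2$ would damp a high frequency $\omega$ in a time of order $\varepsilon\omega$. This suggests that the bands are removed one after another as $r$ decreases.

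The actual weight is unknown, may oscillate in resonance with a mode, and may vanish. Two lemmas deal with this. Lemma 5, based on a monotonicity formula, shows that the earlier behaviour of the weight cannot inflate the remaining cost of a high mode. Lemma 7 shows that the weight is rarely small.

### 3.1 Optimal solutions and singular control

By the spectral theorem we may take $H=L^2(\mu)$, with $K$ acting as multiplication by a real function $\lambda$. We call the points of the measure space *modes* and put $\omega=|\lambda|^{1/2}$.

A length $L>0$ is *suitable* for a mode if $\lambda<0$ or $\omega L\le1$. If $\kappa L\le1$, then $L$ is suitable for all modes. For suitable $L$ and $m=\max(\omega,1/L)$, each solution of $\ddot f=\lambda f$ satisfies

$$
\max_{[t,t+L]}\big(f^2+\dot f^2/m^2\big)\lesssim f(t)^2+\dot f(t)^2/m^2\lesssim\frac1L\int_t^{t+L}f^2 . \tag{5}
$$

To see this, rescale to $L=1$. For $|\lambda|\le4$ use compactness. For $\lambda<-4$ the quantity $f^2+\dot f^2/\omega^2$ is constant, and $\int_t^{t+1}f^2$ is at least $\frac12-\frac1{2\omega}$ times this constant.

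Let $S(t)$ solve $\ddot S=KS$, $S(0)=0$, $\dot S(0)=I$. If $\kappa|t|\le1$, then $\|S(t)\|\lesssim|t|$ and $\|\Omega S(t)\|+\|\dot S(t)\|\lesssim1$. If $m\ge\kappa$ and $m>0$, then $\|S(t)Q_m\|\le1/m$ for all $t$.

Fix a smooth function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

**Lemma 1.** *(a) If $\kappa\rho(x,y)$ is below an absolute constant, then $(x,y)$ can be brought to rest in time $\lesssim\rho(x,y)$ at cost $\lesssim\rho(x,y)^5$. Conversely, if $(x,y)$ can be brought to rest in time $\tau$ and $\kappa\tau\le1$, then $\rho(x,y)\lesssim\tau$.*

*(b) Let $\Pi$ be a spectral projection of $K$, and let $\kappa L\le1$. Every admissible trajectory satisfies*

$$
\|\Pi x(t)\|+\|\max(\Omega,1/L)^{-1}\Pi y(t)\|\lesssim\Big(\frac1L\int_t^{t+L}\|\Pi x\|^2\Big)^{1/2}+L^2 . \tag{6}
$$

*If $\Pi\le P_m-P_{m/4}$ and $m\ge4\kappa$, then for every $L\ge1/m$, with no restriction on $\kappa L$,*

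$$
\|\Pi x(t)\|+\frac{\|\Pi y(t)\|}m\lesssim\Big(\frac1L\int_t^{t+L}\|\Pi x\|^2\Big)^{1/2}+\frac Lm . \tag{7}
$$

*Proof.* (a) Put $\rho'=\rho(x,y)$ and $L=N\rho'$, with $N\ge1$ and $\kappa L\le1$. Let $f$ be the free motion from $(x,y)$. By (5), $\|f\|\lesssim N\rho'^2$ and $\|\dot f\|\lesssim\rho'$ on $[0,L]$. The trajectory $\chi(t/L)f(t)$ has the control $L^{-2}\chi''f+2L^{-1}\chi'\dot f$, whose norm is $\lesssim1/N$. It is admissible for a large absolute $N$. The converse follows from Duhamel's formula, applied backwards.

(b) Apply (5) to the free motion from $(\Pi x(t),\Pi y(t))$. On $[t,t+L]$ this motion differs from $\Pi x$ by $O(L^2)$ in the first case and by $O(L/m)$ in the second. ∎

If $\kappa\tau>1$, then $\tau>\rho$ by (2). Thus Lemma 1(a) proves the assertion of Theorem 1 about the minimal time.

**Lemma 2.** *(a) P1 has a unique solution. It satisfies $V(0)\lesssim\rho^5$ and $T\gtrsim\rho$.*

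*(b) If $K$ is bounded, then $T<\infty$.*

*(c) Let an admissible trajectory vanish after a finite time $T$, and put $\psi(t)=-\int_t^\infty S(t'-t)x(t')\,dt'$. The trajectory is optimal if and only if the last equation of the system*

$$
\ddot x=Kx+u,\qquad \ddot\psi=K\psi-x,\qquad \psi=ru\quad(r=\|\psi\|) \tag{8}
$$

*holds almost everywhere.*

*Proof.* (a) The admissible trajectories of finite cost form a convex subset of $L^2(0,\infty;H)$. It is nonempty by Lemma 1(a), and closed by weak-* compactness of the set of controls. Its element of least norm is the solution. The bounds follow from Lemma 1(a).

(b) This is the usual argument for problems of Fuller type. Let $t<T$ be large, so that $V(t)$ is small, and put $L=\delta V(t)^{1/5}$. Suppose that $V(t)-V(t+L)\le L^5$. Since $L\|\Omega\|\le1$, (6) gives $\rho(x(t),y(t))\lesssim L$. By optimality and Lemma 1(a), $V(t)\lesssim\delta^5V(t)$, which is false for a small absolute $\delta$. Hence $V(t+L)\le(1-\delta^5)V(t)$. On iteration, the steps $L$ decrease geometrically.

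(c) The first two equations hold by definition. They imply that for any solution of $\ddot{\tilde x}=K\tilde x+\tilde u$,

$$
\langle\tilde x(t),\dot\psi(t)\rangle-\langle\dot{\tilde x}(t),\psi(t)\rangle=\int_t^\infty\big(\langle\tilde x,x\rangle+\langle\tilde u,\psi\rangle\big). \tag{9}
$$

Let $v$ be an admissible control, and let $\tilde x$ be the response to $v-u$ with zero initial data. Then $\int\langle\tilde x,x\rangle=\int\langle u-v,\psi\rangle$. If $\psi=ru$, this is nonnegative, so $x$ is optimal.

Conversely, let $x$ be optimal. Use the control $u+\theta(v-u)$ on $[0,T]$, and then stop the system by Lemma 1(a) at cost $O(\theta^{5/2})$. Letting $\theta\to+0$ gives $\int\langle u-v,\psi\rangle\ge0$ for all $v$. This means $\psi=ru$. ∎

### 3.2 Estimates for one mode

From now on $x$ is optimal and, unless stated otherwise, $T<\infty$. Almost every mode satisfies the scalar form of (8), with the common weight $r(t)$. In this section $x,y,u,\psi$ without norm signs denote the components of one mode. By the scalar form of (9), the function

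$$
\Phi(t):=x\dot\psi-y\psi=\int_t^\infty(x^2+ru^2) \tag{10}
$$

is nonnegative and nonincreasing. For any scalar trajectory $(\tilde x,\tilde u)$, admissible or not, (9) and the Cauchy–Schwarz inequality give

$$
\big(\tilde x\dot\psi-\dot{\tilde x}\psi\big)^2(t)\le\Phi(t)\int_t^\infty(\tilde x^2+r\tilde u^2). \tag{11}
$$

**Lemma 3.** *Let $r\le\varepsilon^2$ on $[t,\infty)$, and let $L$ be suitable. Put $m=\max(\omega,1/L)$ and $\Lambda=L+\varepsilon^2m^2/L$. Then at time $t$*

$$
\dot\psi^2+m^2\psi^2\lesssim\Lambda\Phi,\qquad \Phi\lesssim\Lambda(x^2+y^2/m^2). \tag{12}
$$

*Moreover, with an absolute constant $C_0$,*

$$
r\le\varepsilon_0^2\ \text{ on }[0,\infty),\qquad \varepsilon_0:=C_0\rho^2 . \tag{13}
$$

*Proof.* In (11) take $\tilde x=\chi((\cdot-t)/L)f$, where $f$ is any free motion with $f(t)^2+\dot f(t)^2/m^2=1$. By (5), $|\tilde x|\lesssim1$ and $|\tilde u|\lesssim m/L$. So the integral in (11) is $\lesssim\Lambda$, which proves the first inequality in (12). The second follows from it and from $\Phi=x\dot\psi-y\psi$.

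Now take $\varepsilon^2=R:=\max r$ and $L=N\rho$, with $N\ge1$ and $\kappa L\le1$. Then $\Lambda/m^2\le L^3+R/L$. Since $\Phi(t)\le\Phi(0)$, (12) gives

$$
\psi(t)^2\lesssim(L^3+R/L)^2\big(m^2x(0)^2+y(0)^2\big).
$$

Integrating over the modes, we get $R\lesssim(L^3+R/L)\rho=N^3\rho^4+R/N$. A large absolute $N$ yields (13). ∎

The constant $C_0$ does not depend on $c_0$. So $\kappa\varepsilon_0^{1/2}$ may be assumed smaller than any given absolute constant, and we use this without further comment.

In Lemmas 4–6 we assume that

$$
0<\varepsilon\le\varepsilon_0,\qquad r\le\varepsilon^2\ \text{ on }[t_1,\infty).
$$

**Lemma 4.** *Put $m=\max(\omega,\varepsilon^{-1/2})$. For $t\ge t_1$ and $D\ge\varepsilon^{1/2}$,*

$$
\dot\psi^2+m^2\psi^2\lesssim\varepsilon m\Phi,\qquad\Phi\lesssim\varepsilon m(x^2+y^2/m^2), \tag{14}
$$

$$
\Phi(t+D)\lesssim(\varepsilon m/D)^{1/2}\Phi(t). \tag{15}
$$

*Proof.* The length $L=\varepsilon m$ is suitable, $\max(\omega,1/L)=m$, and $\Lambda=2\varepsilon m$. This gives (14).

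Let $\eta$ be the tent function of height $1$ on $[t,t+D]$. Then $|\dot\eta|\le2m$. Since $\Phi=2x\dot\psi-\frac d{dt}(x\psi)$,

$$
\frac D2\Phi(t+D)\le\int\eta\Phi=\int x(2\eta\dot\psi+\dot\eta\psi)\lesssim(\varepsilon m\Phi(t))^{1/2}(D\Phi(t))^{1/2}.\qquad ∎
$$

The next lemma bounds $\Phi(t_1)$ by the *initial* amplitude of the mode, with a constant independent of $t_1$. Put

$$
e(M)=\big(\|Q_Mx^0\|^2+\|\Omega^{-1}Q_My^0\|^2\big)^{1/2}\le E(M)/M .
$$

**Lemma 5.** *If $\omega>\varepsilon^{-1/2}$, then*

$$
\Phi(t_1)\lesssim\varepsilon\omega\big(x(0)^2+y(0)^2/\omega^2\big). \tag{16}
$$

*Consequently,*

$$
\|Q_M\psi(t)\|\lesssim\varepsilon\,e(M)\qquad\text{for }t\ge t_1,\ M\ge\varepsilon^{-1/2}. \tag{17}
$$

*Proof.* Here $\lambda=-\omega^2$. Multiply $t,\psi,u,r,\varepsilon$ by $\omega,\omega^2,\omega^{-2},\omega^4,\omega^2$, respectively. This multiplies $\Phi$ by $\omega$ and reduces (16) to the case $\omega=1$, $\varepsilon\ge1$.

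For $t\le t_1$ apply (11) to $\tilde x=\chi((\cdot-t_1)/\varepsilon)f$, where $f$ is any free motion of amplitude $1$. On $[t,t_1]$ its control is zero, and $\int_t^{t_1}f^2\le(t_1-t+1)/2$. The rest of the integral is $\lesssim\varepsilon$. Therefore

$$
\psi^2+\dot\psi^2\le\tfrac12\ell\Phi\ \text{ on }[0,t_1],\qquad \ell(t)=t_1-t+C_1\varepsilon, \tag{18}
$$

with an absolute $C_1\ge6$. The exact coefficient $\frac12$ is essential. Define

$$
F=\frac\Phi\ell,\qquad G=F+\frac{2x\psi}{\ell^2}-\frac{2\psi\dot\psi}{\ell^3}-\frac{3\psi^2}{\ell^4}.
$$

We have $\dot\ell=-1$, $\dot\Phi=-x^2-ru^2$, $\frac d{dt}(x\psi)=2x\dot\psi-\Phi$ and $\ddot\psi=-\psi-x$. Differentiation gives

$$
\dot G=-\frac{ru^2}\ell-\frac1\ell\Big(x-\frac{2\dot\psi}\ell-\frac{3\psi}{\ell^2}\Big)^2-\frac{3\psi^2}{\ell^5}-\frac1{\ell^2}\Big(\Phi-\frac{2(\psi^2+\dot\psi^2)}\ell\Big).
$$

By (18), $\dot G\le0$. Again by (18),

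$$
|G-F|\le\frac{x^2+F/2}\ell+\frac F{2\ell}+\frac{3F}{2\ell^2}\le\frac{x^2}6+\frac F3 .
$$

Let $\beta=x(0)^2+y(0)^2$. From (10) and (18) we get $F(0)\le\beta/2$. Hence $G\le G(0)\le\beta$, and so $x^2\ge4F-6\beta$ on $[0,t_1]$.

Wherever $F\ge2\beta$, it follows that $x^2\ge F$ and $\dot F\le(F-x^2)/\ell\le0$. Thus $F\le2\beta$ throughout $[0,t_1]$. At $t=t_1$ this is (16).

Finally, (14) gives $\psi(t)^2\lesssim(\varepsilon/\omega)\Phi(t_1)$ for $t\ge t_1$. Insert (16) and integrate over $\omega>M$ to obtain (17). ∎

### 3.3 Upper bound for the hitting time

**Lemma 6.** *There are absolute constants $c_1,C_2>0$ with the following property. If $M\ge\varepsilon^{-1/2}$ and $e(M)\le c_1\varepsilon$, then $r\le\varepsilon^2/4$ on $[t_1+C_2\varepsilon M,\infty)$.*

*Proof.* Put $m_k=2^k\varepsilon^{-1/2}$, $\Pi_0=P_{m_0}$, and $\Pi_k=P_{m_k}-P_{m_{k-1}}$ for $k\ge1$. Let $\Phi_k$ be the integral of $\Phi$ over the modes of $\Pi_k$, and let

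$$
X_k=\|\Pi_kx(t_1)\|+\|\Pi_ky(t_1)\|/m_k .
$$

By (10) and (14), $\int_{t_1}^\infty\|\Pi_kx\|^2\le\Phi_k(t_1)\lesssim\varepsilon m_kX_k^2$. Take $L=N\varepsilon m_k$ with $N\ge1$. Apply (6) if $k=0$ and (7) if $k\ge1$. We get $X_k\lesssim N^{-1/2}X_k+N^2\varepsilon$. A large absolute $N$ gives $X_k\lesssim\varepsilon$, so

$$
\Phi_k(t_1)\lesssim\varepsilon^3m_k . \tag{19}
$$

Let $D=C_2\varepsilon M$ with $C_2\ge1$, and let $t\ge t_1+D$. By (14), (15), (17) and (19),

$$
r(t)^2\lesssim\sum_{m_k\le2M}\frac\varepsilon{m_k}\Big(\frac{\varepsilon m_k}D\Big)^{1/2}\varepsilon^3m_k+\varepsilon^2e(M)^2\lesssim\big(C_2^{-1/2}+c_1^2\big)\varepsilon^4 .
$$

Choose $C_2$ large and $c_1$ small. ∎

The function $e$ is nonincreasing, right-continuous, and tends to $0$. Let $M(\varepsilon)$ be the least $M\ge\varepsilon^{-1/2}$ with $e(M)\le c_1\varepsilon$. If $\psi=0$ on a half-line, then $x=0$ there by (8). Iteration of Lemma 6 therefore gives

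$$
T-t_1\le C_2\sum_{j\ge0}2^{-j}\varepsilon\,M(2^{-j}\varepsilon). \tag{20}
$$

Take $t_1=0$, $\varepsilon_j=2^{-j}\varepsilon_0$ and $M_j=M(\varepsilon_j)$. For $\varepsilon_j^{-1/2}\le\omega<M_j$ we have $c_1\varepsilon_j<e(\omega)$. Hence

$$
\sum_j\varepsilon_jM_j\le\sum_j\Big(\varepsilon_j^{1/2}+\frac{\varepsilon_j}\rho\Big)+\int_{1/\rho}^\infty\sum_{j:\,c_1\varepsilon_j<e(\omega)}\varepsilon_j\,d\omega\lesssim\rho+\int_{1/\rho}^\infty e(\omega)\,d\omega .
$$

The last integral is at most $\sum_k\omega_k\sum_{i\ge k}a_i/\omega_i\le2\sum a_i$. This proves the upper bound in (3) when $T<\infty$.

In the same way,

$$
\sum_j(\varepsilon_jM_j)^2\lesssim\varepsilon_0+\int_0^\infty\omega\,e(\omega)^2d\omega\lesssim\rho^2 .
$$

So the first $J$ applications of Lemma 6 take time $\lesssim\rho\sqrt J$. After this time, (16) and the case $k=0$ of (19) give

$$
V\le\int\Phi\,d\mu\lesssim\varepsilon_J^{5/2}+\varepsilon_J^{3/2}\rho^2\lesssim2^{-3J/2}\rho^5 .
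$$

This proves the bound $V(t)\lesssim\rho^5e^{-ct^2/\rho^2}$ when $T<\infty$.

*Removal of the assumption $T<\infty$.* Let $x_n$ be the optimal trajectory from $(P_nx^0,P_ny^0)$. By uniqueness it lies in $P_nH$, where $K$ is bounded. Its hitting time is finite by Lemma 2(b). The arguments above used only upper bounds for $\rho$ and $e$. Thus both estimates hold for $x_n$, uniformly in $n$, with the $\rho$ and $a_k$ of the original data.

The trajectory $P_nx$ competes with $x_n$, so $\int\|x_n\|^2\le V(0)$. Along a subsequence the controls converge weak-*, and $x_n$ converges weakly in $L^2(0,\infty;H)$. The limit is an admissible trajectory from $(x^0,y^0)$ of cost at most $V(0)$, so it equals $x$. Both estimates pass to the weak limit.

### 3.4 Lower bound. Proof of the main result

It remains to prove $\sum a_k\lesssim T$, and we may assume $T<\infty$. Write $\tau=T-t$ and $V_m(t)=\int_t^T\|P_mx\|^2$. Define

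$$
A(t)=\sup_{m>0}\min\big\{(V_m(t)/m)^{1/3},\,V_m(t)^{2/5}\big\}.
$$

Equivalently, $A=A(t)$ is the least number such that

$$
V_m(t)\le\max(A^3m,A^{5/2})\qquad\text{for all }m>0. \tag{21}
$$

The function $A$ is nonincreasing, positive on $[0,T)$, and zero at $T$. It is continuous, because each function $v\mapsto\min\{(v/m)^{1/3},v^{2/5}\}$ has modulus of continuity $v^{2/5}$. By Lemma 1(a) and (2), $V(t)\lesssim\min(\rho,\tau)^5$. Hence

$$
A(t)^{1/2}\lesssim\min(\rho,\tau). \tag{22}
$$

Put $\nu=A(t)^{-1/2}$. Call $(\Pi,m)$ a *block at time $t$* if either $\Pi=P_m$ and $m=4\nu$, or $\Pi=P_m-P_{m/4}$ and $m\ge4\nu$. Apply (6) or (7) with $L=Am$, and use (21). For every block we obtain

$$
\|\Pi x(t)\|+\|\Pi y(t)\|/m\lesssim A(t). \tag{23}
$$

**Lemma 7.** *For all $\delta>0$ and $t_1\in[0,T)$,*

$$
\operatorname{meas}\{t\in[t_1,T):\ r(t)\le\delta A(t)^2\}\lesssim\delta\,(T-t_1).
$$

*Proof.* We may assume that $\delta$ is small. Call the set $Z$, fix $t\in Z$, and write $A=A(t)$.

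By the minimality of $A$, there is an $m'$ with $V_{m'}(t)\ge\frac12\max(A^3m',A^{5/2})$. If $m'\le4\nu$, take the block $\Pi=P_m$ with $m=4\nu$. Otherwise take $m=m'$ and $\Pi=P_m-P_{m/4}$, and note that $V_{m/4}(t)\le A^3m/4$. In both cases, by (10) and (23),

$$
\frac{A^3m}8\le\int_t^T\|\Pi x\|^2\le\langle\Pi x,\dot\psi\rangle(t)-\langle\Pi y,\psi\rangle(t)\lesssim A\big(\|\Pi\dot\psi(t)\|+m\|\Pi\psi(t)\|\big).
$$

Since $\|\Pi\psi(t)\|\le\delta A^2$, it follows that $v:=\|\Pi\dot\psi(t)\|\gtrsim A^2m$.

We have $\|K\Pi\|\le m^2$ and $m^{-2}\le A$. So on $[t,t+1/m]$ the equations (8) give, in turn,

$$
\|\Pi x\|\lesssim A,\qquad\|\Pi\psi\|\lesssim v/m,\qquad\|\Pi\ddot\psi\|\lesssim mv .
$$

Put $h=c/m$ with a small absolute $c$. Then

$$
r(t+\sigma)\ge v\sigma/2-\delta A^2\qquad\text{for }0\le\sigma\le h .
$$

As $A$ is nonincreasing, such a point $t+\sigma$ can lie in $Z$ only if $\sigma\le4\delta A^2/v\lesssim\delta h$. Thus $Z\cap[t,t+h]$ has measure $\lesssim\delta h$.

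The set $Z$ is closed in $[t_1,T)$. On compact subintervals of $[t_1,T)$ the length $h$ is bounded below, since $A^3m\le8V(0)$. Cover $Z$ from left to right by intervals $[t,t+h)$, each starting at the first point of $Z$ not yet covered. These intervals are disjoint. By (22) each has length $\lesssim T-t_1$, so their total length is $\lesssim T-t_1$. ∎

In particular, $r>0$ almost everywhere on $[0,T]$. Put $w=A^2/r$. Integrating the bound of Lemma 7 gives the first estimate below. The second holds for every spectral projection $\Pi$, because $\|\Pi u\|\le1$:

$$
\int_t^Tw^{1/2}\lesssim T-t,\qquad \|\Pi u\|\le\|\Pi u\|^{1/2}=\frac{\|\Pi\psi\|^{1/2}}A\,w^{1/2}. \tag{24}
$$

*End of the proof of Theorem 1.* Now let $\Pi_k=P_{2\omega_k}-P_{\omega_k}$, and put

$$
a_k(t)=\big(\|\Omega\Pi_kx(t)\|^2+\|\Pi_ky(t)\|^2\big)^{1/2}.
$$

Since $\omega_k>\kappa$, the free motion preserves this quantity. Hence $a_k\le a_k(t)+\int_0^t\|\Pi_ku\|$.

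Apply (23) with $m=2\omega_k$ if $\omega_k\ge2\nu$, and to the block $P_{4\nu}$ otherwise. In both cases $\|\Pi_kx\|\lesssim A$. Using also the definition of $\psi$, we get

$$
a_k(t)\lesssim\omega_kA(t)+\frac1{\omega_k},\qquad\|\Pi_k\psi(t)\|\lesssim\frac1{\omega_k}\int_t^TA . \tag{25}
$$

Let $A_j=2^{-j}A(0)$, and let $\theta_j$ be the first time at which $A=A_j$. Put

$$
I_j=[\theta_j,\theta_{j+1}],\qquad D_j=\sum_{i\ge j}2^{j-i}|I_i|,\qquad \varpi_j=D_j/A_j .
$$

Then $\sum D_j\le2T$. On $I_j$ we have $A\ge A_j/2$ and $\int_t^TA\le A_jD_j$. So (24) and (25) give

$$
\|\Pi_ku\|\lesssim(\varpi_j/\omega_k)^{1/2}w^{1/2}\qquad\text{on }I_j .
$$

Let $j(k)$ be the first $j$ with $\varpi_j\ge\omega_k$. If there is none, put $j(k)=\infty$, $\theta_\infty=T$ and $A_\infty=0$. Evaluating at $t=\theta_{j(k)}$, we obtain

$$
a_k\lesssim\frac1{\omega_k}+\omega_kA_{j(k)}+\sum_{j<j(k)}\Big(\frac{\varpi_j}{\omega_k}\Big)^{1/2}\int_{I_j}w^{1/2}.
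$$

Sum over $k$ and change the order of summation:

$$
\sum_ka_k\lesssim\rho+\sum_jA_j\sum_{k:\,\omega_k\le\varpi_j}\omega_k+\sum_j\int_{I_j}w^{1/2}\sum_{k:\,\omega_k>\varpi_j}\Big(\frac{\varpi_j}{\omega_k}\Big)^{1/2}.
$$

The inner sums are geometric. So the right side is $\lesssim\rho+\sum D_j+\int_0^Tw^{1/2}\lesssim T$. Together with Lemmas 1 and 2 and Section 3.3, this proves Theorem 1. ∎

### 3.5 Rate of approach to the singular point

**Lemma 8.** *Let $T<\infty$, and put $\varepsilon(t)=\max_{[t,\infty)}r^{1/2}$. Then*

$$
\int_t^T\varepsilon^2\lesssim V(t)\lesssim A(t)^2(T-t).
$$

*Proof.* Fix $t<T$ and put $\varepsilon=\varepsilon(t)>0$. By (14) and the monotonicity of $\Phi$, each mode satisfies $\psi(t')^2\lesssim\varepsilon^2(x(t)^2+y(t)^2/m^2)$ for $t'\ge t$. Integrate over the modes and maximize over $t'$:

$$
\varepsilon\lesssim\|x(t)\|+\|\max(\Omega,\varepsilon^{-1/2})^{-1}y(t)\| .
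$$

For $L=\delta\varepsilon^{1/2}$ with $\delta\le1$, inequality (6) now gives

$$
\delta\varepsilon\lesssim\Big(\frac1L\int_t^{t+L}\|x\|^2\Big)^{1/2}+\delta^2\varepsilon .
$$

A small absolute $\delta$ yields $\int_t^{t+L}\|x\|^2\gtrsim L\varepsilon(t)^2\ge\int_t^{t+L}\varepsilon(\cdot)^2$. Consecutive intervals of this kind exhaust $[t,T)$, which proves the first inequality.

For the second, take $m=\max(\tau/A,A^{-1/2})$. By (22), $m\asymp\tau/A$ and $m\ge\kappa$. Duhamel's formula gives $\|Q_mx\|\le\tau/m$ on $[t,T]$. By (21), $V(t)\le A^3m+\tau^3/m^2\lesssim A^2\tau$. ∎

*Proof of Theorem 2.* (a) Let $E(\omega)=O(\omega^{-s})$. Then $T<\infty$ by Theorem 1. Also $e(M)\lesssim M^{-1-s}$, and $s\le1$ gives $M(\varepsilon)\lesssim\varepsilon^{-1/(1+s)}$ for $\varepsilon\le\varepsilon_0$. By (20), $\tau\lesssim\varepsilon(t)^{s/(1+s)}$. Lemma 8 now gives $V\gtrsim\tau^{3+2/s}$.

Conversely, let $T<\infty$ and $V\gtrsim\tau^{3+2/s}$. By Lemma 8, $A\gtrsim\tau^{1+1/s}$. For $\omega>\kappa$ put

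$$
b=b(\omega)=\int_0^T\|Q_\omega u\|\,dt\le T .
$$

Duhamel's formula, applied backwards from $T$, gives

$$
E(\omega)\le b,\qquad\|Q_\omega x\|\le b/\omega,\qquad\|Q_\omega\psi\|\le b\tau/\omega^2 . \tag{26}
$$

For $0<\sigma\le T$ define $\sigma_1$ by $A(T-\sigma)=\sigma_1^{1+1/s}$. Then $\sigma_1\gtrsim\sigma$, and $A\gtrsim\max(\tau,\sigma_1)^{1+1/s}$ for $\tau\ge\sigma$. By (24) and (26),

$$
\int_0^{T-\sigma}\|Q_\omega u\|\,dt\lesssim\frac{b^{1/2}}\omega\int_0^T\frac{\tau^{1/2}w^{1/2}\,dt}{\max(\tau,\sigma_1)^{1+1/s}}\lesssim\frac{b^{1/2}}\omega\,\sigma_1^{1/2-1/s}. \tag{27}
$$

For the last step, split the integral into the ranges $\tau\le\sigma_1$ and $2^i\sigma_1<\tau\le2^{i+1}\sigma_1$, and use the first estimate in (24) on each range.

If $b>0$, take $\sigma=b/2$. The left side of (27) is then at least $b/2$. Hence $b\lesssim b^{1-1/s}/\omega$, that is,

$$
E(\omega)\le b(\omega)\lesssim\omega^{-s}. \tag{28}
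$$

(b) By part (a) and (28), $b(\omega)\asymp\omega^{-s}$ for large $\omega$. Given $\sigma$, choose $\omega$ so that $\omega^{-s}=\delta\sigma_1$. Since $\sigma_1$ is bounded, $\omega$ is large for small $\delta$, uniformly in $\sigma$. By (27),

$$
\delta\sigma_1\lesssim b\lesssim\sigma+\delta^{1/2+1/s}\sigma_1 .
$$

A small fixed $\delta$ gives $\sigma_1\lesssim\sigma$. Thus $A\lesssim\tau^{1+1/s}$, and Lemma 8 gives $V\lesssim\tau^{3+2/s}$. ∎

### 3.6 Model problem

We blow up the junction as follows. For $t$ close to $T$, use the time $\sigma=(t'-t)/\tau$ and replace $x,y,\psi,K$ by $x/\tau^2,\,y/\tau,\,\psi/\tau^4,\,\tau^2K$. System (8) keeps its form, and the hitting time becomes $1$. Rescale $\bar x$ and its adjoint function $\bar\psi$ in the same way.

By Lemma 1(a) and Theorem 1 for P2, the functions $x,\psi,\bar x,\bar\psi$ vanish after a fixed time. They and their first derivatives are bounded uniformly in $t$.

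Suppose that $V\gtrsim\tau^5$, so that $A\gtrsim\tau^2$. Apply Lemma 7 on the part of $[0,1]$ where $1-\sigma\ge\eta^{1/5}$. In the new variables, uniformly in $t$, we obtain

$$
\operatorname{meas}\{\sigma\in[0,1]:\ r(\sigma)\le\eta\}\lesssim\eta^{1/5}. \tag{29}
$$

*Proof of Theorem 3. Sufficiency.* Let $E(\omega)=o(1/\omega)$. By Theorem 2, $V\asymp\tau^5$. Fix a small $\delta>0$. Apply (17) in the original variables with $t_1=t$, $\varepsilon=(\tau/\delta)^2$ and $M=\delta/\tau$. This is allowed for small $\tau$, since $r\lesssim\tau^4$ on $[t,\infty)$. It gives $\max_{[t,T]}\|Q_{\delta/\tau}\psi\|=o(\tau^4)$.

Pass to the new variables, and write $P=P_\delta$, $Q=Q_\delta$ for the projections of the rescaled operator. Then $Q\psi\to0$ uniformly as $t\to T$. Since $\|Qu\|\le\min(1,\|Q\psi\|/r)$, (29) gives $Qu\to0$ in $L^1$. Consequently $Qx\to0$ and $Qy\to0$ uniformly.

Put $\xi=Px-\bar x$ and $\zeta=P\psi-\bar\psi$. As $\|KP\|\le\delta^2$,

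$$
\ddot\xi=Pu-\bar u+O(\delta^2),\qquad\ddot\zeta=-\xi+O(\delta^2),\qquad\xi(0),\ \dot\xi(0)=o(1).
$$

Integrating the derivative of $\langle\xi,\dot\zeta\rangle-\langle\dot\xi,\zeta\rangle$ gives

$$
\int_0^\infty\|\xi\|^2+\int_0^\infty\langle u-\bar u,\psi-\bar\psi\rangle=O(\delta^2)+o(1).
$$

The second integrand equals $(\|\psi\|-\langle\bar u,\psi\rangle)+(\|\bar\psi\|-\langle u,\bar\psi\rangle)$, which is nonnegative. So $\|\xi\|_{L^2}=O(\delta)+o(1)$. The equation for $\zeta$ gives the same bound for $\max\|\zeta\|$.

Since $\delta$ is arbitrary, $x-\bar x\to0$ in $L^2$ and $\psi-\bar\psi\to0$ uniformly. Finally, $\|u-\bar u\|\le2\min(1,\|\psi-\bar\psi\|/r)$, so (29) gives $u-\bar u\to0$ in $L^1(0,1)$. This proves (4).

*Necessity.* Assume (4). Then $\int_t^\infty\|\bar x\|^2\sim V(t)$. Inequality (6) for P2, with $L=V(t)^{1/5}$, gives $\|x(t)\|^{1/2}+\|y(t)\|\lesssim V(t)^{1/5}$. By Theorem 1, $\bar x$ vanishes after the time $t+CV(t)^{1/5}$. So (4) gives

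$$
V\big(t+CV(t)^{1/5}\big)\le V(t)/2\qquad\text{for }t\text{ near }T .
$$

Iteration yields $\tau\lesssim V(t)^{1/5}$. Hence (26)–(29) hold with $s=1$.

In the new variables, for $\varphi\in C_c^\infty(0,1)$,

$$
K\int\varphi x=\int\ddot\varphi\,(x-\bar x)-\int\varphi\,(u-\bar u)\to0 .
$$

Thus $Q_\delta\int\varphi x\to0$ for each $\delta>0$. The rescaled trajectories are uniformly Lipschitz, so $Q_\delta x(0)\to0$. In the original variables this says that

$$
\omega^2\|Q_\omega x(T-\delta/\omega)\|\to0\qquad\text{as }\omega\to\infty,\text{ for each }\delta>0 .
$$

The left side is uniformly bounded by (26) and (28). By dominated convergence, for each fixed $N$,

$$
\max_{\tau\le N/\omega}\|Q_\omega\psi\|\le\omega^{-2}\int_0^N\|Q_\omega x(T-\delta/\omega)\|\,d\delta=o(\omega^{-4}).
$$

By (29), the range $\tau\le N/\omega$ therefore contributes $o(1/\omega)$ to $b(\omega)$. By (27) and (28), the remaining range contributes $\lesssim N^{-1/2}/\omega$. Since $N$ is arbitrary, $E(\omega)\le b(\omega)=o(1/\omega)$. ∎

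### 3.7 Self-similar solutions

*Proof of Theorem 4.* On $\sigma>0$ consider the linear system

$$
g''+g=h,\qquad h''+h=-q\,\sigma^{-4}g .
$$

The corresponding fourth-order equation for $g$ has a regular singular point at $0$. Its indicial equation is $\gamma(\gamma-1)(\gamma-2)(\gamma-3)=-q$. For $q>1$, a root with the largest real part satisfies

$$
\operatorname{Re}\gamma=\frac32+\Big(\frac58+\frac12\sqrt{q+\frac9{16}}\Big)^{1/2}.
$$

This exceeds $4$ exactly when $q>126$.

Let $g$ be the real part of the Frobenius solution for this root. Then $g\not\equiv0$, and $g^{(j)}=O(\sigma^{\operatorname{Re}\gamma-j})$ at $0$. To bound it at infinity, put $B(\sigma)=1+\max_{[1,\sigma]}(|h|+|h'|)$. Duhamel's formula gives $|g|\lesssim\sigma B$ and $B(\sigma)\lesssim1+\int_1^\sigma v^{-3}B(v)\,dv$. By Gronwall's inequality, $h$ and $h'$ are bounded and $g=O(\sigma)$.

Let $p\in\mathbb R^d$ be the Fourier variable. For $t<T$ define real radial functions by

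$$
\hat\psi=|p|^{-4-d/2}g(\tau|p|),\qquad\hat x=-|p|^{-2-d/2}h(\tau|p|),\qquad u=q\tau^{-4}\psi,
$$

and extend them by zero for $t\ge T$. Each mode satisfies the two differential equations in (8), with $x=\dot x=\psi=\dot\psi=0$ at $T$. Up to a factor depending only on $d$,

$$
\|u\|^2=q^2\int_0^\infty\frac{g^2}{\sigma^9}\,d\sigma,\qquad
\|x\|^2=\tau^4\int_0^\infty\frac{h^2}{\sigma^5}\,d\sigma,\qquad
\|\Omega x\|^2+\|y\|^2=\tau^2\int_0^\infty\frac{h^2+h'^2}{\sigma^3}\,d\sigma .
$$

All three integrals converge. Normalize $g$ so that $\|u\|=1$. Then $\|\psi\|=\tau^4/q$ and $\psi=\|\psi\|u$, so the trajectory is optimal by Lemma 2(c). It has the stated form, and $V=\mathrm{const}\cdot\tau^5$.

Its blow-ups at different times differ only by unitary dilations of $L^2(\mathbb R^d)$. So the two relative errors in (4) do not depend on $t$. If both were zero, we would have $\ddot x=u$. Then $\Delta x=0$ and $x=0$, a contradiction. ∎

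At the limiting value $q=126$ the roots with the largest real part are $\gamma=4\pm i\sqrt5$. These are the exponents of the logarithmic spirals of [2, 3, 5], whose adjoint function in the model problem has norm $(T-t)^4/126$.
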